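# Pure Differential Privacy with a Linear or Quadratic Aggregator

Claude

*Autonomous unpublished manuscript*

## Abstract

In the SPEED protocol, teachers send encrypted votes to a server, which evaluates a noisy argmax homomorphically for a student. Its authors asked whether a linear or quadratic operator could replace this computation and keep good privacy bounds. We answer this question for every mechanism on finite sets and for pure differential privacy ($\delta=0$), treating the encryption layer as ideal.

If the teachers are honest and none colludes with the student, one XOR of independently generated messages reproduces any $(\epsilon,0)$-differentially private mechanism, with the same $\epsilon>0$ and an arbitrarily small error in total variation. The same holds in the multi-message shuffle model with honest users who know their indices. If any number of teachers may join the student and send arbitrary messages, an operator of degree two achieves $(\epsilon+2\eta,0)$-differential privacy for any $\eta>0$. Up to an error $\eta$, these teachers affect the result only by choosing their own records.

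For the noisy argmax, both operators can be given size polynomial in the number of teachers, the number of classes and $\log(1/\eta)$, at an additive privacy loss $2\eta$. The constants are large, so these are feasibility results.

## 1 Introduction

**Application scenario.** Several institutions, the *teachers*, each own a sensitive classifier. A *student* submits a public sample and should receive the class with the largest noisy number of votes [1, 2]. Releasing this class alone has two advantages over releasing the noisy histogram. Queries on which the teachers agree consume almost no privacy budget, and the worst-case cost does not grow with the number of classes, even if a teacher may vote for many of them.

SPEED, by Grivet Sébert, Pinot, Zuber, Gouy-Pailler and Sirdey [1], computes this label without a trusted curator. Its server must compare encrypted numbers, and its privacy bound worsens as the ratio $\tau$ of teachers whose noise stays secret decreases. The conclusion of [1] asks for a linear or quadratic aggregation operator with good privacy guarantees.

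The analysis of SPEED uses a pure guarantee per query and bounds on the moments of the privacy loss. Statistical security preserves neither. A protocol that exposes a vote with probability $2^{-100}$ may have $\epsilon=\infty$ and infinite moments. We therefore need to control the likelihood ratio at *every* value that the student can decrypt.

**Deployment scenario and threat model.** Each of the $n$ teachers knows her index and sends one message. There is no shared randomness and no communication between teachers. The server correctly evaluates a public polynomial map on the encrypted messages and does not have the decryption key. We treat encryption as ideal: the student learns the value of this map and nothing more. With a concrete cryptosystem, privacy against the server is computational, as in [1], and our pure guarantees against the student require perfect circuit privacy.

A coalition consists of the student and a set $C\subsetneq[n]$ of teachers. Its computing power is unlimited. It chooses its messages arbitrarily, but independently of the honest messages.

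**Our contribution.** Consider any $(\epsilon,0)$-differentially private mechanism on finite sets, with $\epsilon>0$.

- When $C$ is empty, a linear operator reproduces it with the same pure guarantee and an arbitrarily small error. So does a shuffler (Theorem 3). Without collusion, pure privacy thus allows the same accuracy in these two models as in the central model, up to that error.
- For arbitrary $C$, a quadratic operator reproduces it with an arbitrarily small loss in $\epsilon$, in accuracy and in each moment of the privacy loss (Theorem 2 and Corollary 1). Neither the protocol nor the bounds depend on $\tau$. Degree one cannot achieve this.

The main tool is a *decoy*. Our basic encoding exposes an input on a rare event. A teacher can forge this event for a random input, exponentially more often than it occurs naturally. The difficulty is to give her this power without letting her expose the other teachers or corrupt the result.

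**Outline of the paper.** Sections 2 and 3 cover earlier work and background. Section 4 builds the operators, Section 5 states their guarantees and Section 6 applies them to the noisy argmax. Section 7 lists open questions. The appendix contains the full proofs.

## 2 Related work

**Private aggregation of teachers.** PATE [2] introduced the data-dependent analysis of the noisy argmax, based on the moments accountant [3]. SPEED [1] removed its trusted aggregator. SHIELD [4] later proposed an approximate argmax designed for homomorphic evaluation. We keep the mechanism unchanged and modify its encoding.

**Additive encodings.** Halevi, Ishai, Kushilevitz and Rabin [5] asked which functions can be computed securely by adding local encodings, and showed that perfect security is very restrictive. The closest work to ours is by Bitansky, Erabelli, Garg and Ishai [6]. They obtain statistical security for all functions and deduce that shuffling can realise any central mechanism. A statistical guarantee yields $\delta>0$, whereas we reach $\delta=0$. We follow their strategy of building a leaky encoding and then amplifying it by secret sharing.

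**Low-degree encodings.** Ishai and Kushilevitz [7, 8] gave perfect randomised encodings of degree three, which are our starting point. The test of an affine condition by a random matrix also comes from [7]. Multiparty encodings of degree two are known with an honest majority [10], with up to $\lfloor 2n/3\rfloor$ passive corruptions [11], and with any number of corruptions given correlated randomness [12]. Ours needs no setup and tolerates any number of active corruptions, but its security is not perfect. We use Reed–Muller codes as a multiplicative secret sharing scheme in the sense of [13].

**Pure privacy in the shuffle model.** Pure protocols with nearly central accuracy are known for summation [14, 15, 16]. From these works we borrow the idea of occasionally sending a message that ignores the input. The generic form of this idea, mixing with the uniform law, is insufficient here (Proposition 1). Our reduction from sums to shuffling is a variant of those in [15, 17]. Cheu and Ullman [18] separate the central model from shuffle protocols that stay private when a constant fraction of users drop out. Our linear and shuffle protocols do not have this robustness.

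## 3 Preliminaries

### 3.1 Differential privacy

A database is a tuple $d\in\mathcal X^n$ with one record per teacher. Adjacent databases differ in one record. A mechanism $M:\mathcal X^n\to\mathcal Y$ is a randomised map, and $\mathcal X$ and $\mathcal Y$ are always finite. We identify random variables with their laws. Inequalities between measures are pointwise, and a *channel* is any randomised map.

**Definition 1.** We write $P\approx_\eta Q$ if $e^{-\eta}Q\le P\le e^\eta Q$. The mechanism $M$ is *$(\epsilon,0)$-differentially private* (DP) if $M(d)\approx_\epsilon M(d')$ for all adjacent $d,d'$.

The relation $\approx_\eta$ is preserved by channels and mixtures. It implies a total variation (TV) distance of at most $\eta$.

**Definition 2 ([3]).** For $l>0$, the log-moment of the privacy loss is
$$\alpha_M(l;d,d')=\log\sum_o \frac{\mathbb P[M(d)=o]^{\,l+1}}{\mathbb P[M(d')=o]^{\,l}} .$$

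The sum is at least $1$, is jointly convex in the two laws, and does not increase under a channel. It is at most $e^{l\epsilon}$ if $M$ is $(\epsilon,0)$-DP and $d,d'$ are adjacent.

### 3.2 Aggregation schemes and randomised encodings

**Definition 3.** A *scheme* consists of randomised encoders $\mathsf{Enc}_i$ with independent coins, a polynomial map $\Phi$ over $\mathbb F_2$, and a decoder. Teacher $i$ sends the bit string $m_i=\mathsf{Enc}_i(d_i)$. The student receives the *aggregate* $\Phi(m_1,\dots,m_n)$ and decodes a *label* from it. The scheme is *linear* if $\Phi=\sum_i m_i$, and *quadratic* if $\deg\Phi\le2$.

Our constructions rely on one external result.

**Theorem 1 ([8, 9]).** *For every function $f$ on bit strings of a fixed length, there is a map $v(x,r)\in\mathbb F_2^s$ such that $v(x,r)$ always determines $f(x)$ and, for uniform $r$, the law of $v(x,r)$ depends only on $f(x)$. Its coordinates have the form*
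$$v_j=\xi_j\,y_j(r)\,z_j(r)+w_j(r),\tag{1}$$
*where $\xi_j$ is one of the bits of $x$, the maps $y_j,z_j$ are affine and $\deg w_j\le2$. The map can be constructed and decoded in time polynomial in the total size of given formulas for $f$.*

Indeed, the encoding of [8] has degree one in $x$ and two in $r$. Splitting each coordinate into monomials with additive masks, as in [9], gives (1).

## 4 Aggregation with decoys

### 4.1 Rows and cells

Fix $M$ and $\eta\in(0,1)$. By rounding probabilities, choose a mechanism $M_0$ that uses finitely many fair coins and satisfies $M_0(d)\approx_{\eta/2}M(d)$ for all $d$.

The *input* $x_i\in\mathbb F_2^b$ of teacher $i$ contains a code for $d_i$ and a uniform share of these coins. Unused codes stand for a default record. Let $f(x_1,\dots,x_n)$ run $M_0$ on the records, using the XOR of the shares as coins, and apply Theorem 1 to $f$.

We call $j\in[s]$ a *row*. Its *owner* is the teacher whose input contains $\xi_j$. After adding zero rows, every teacher owns at least one. A *cell* is a pair $(j,p)$ with $p\in\mathbb F_2^9\setminus\{0\}$, so there are $N=511s$ cells. We set
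$$k=2b+600\lambda,\qquad \rho=2^{-\lambda},\tag{2}$$
where $\lambda$ is the least positive integer such that $2^\lambda\ge16nNk/\eta$.

**The hidden string.** A uniform string $\omega$, whose generation is described in Section 4.3, contains:

- the randomness $r$ of Theorem 1;
- for each row, the non-constant coefficients of multilinear polynomials $Y_j,Z_j,W_j$ on $\mathbb F_2^9$, of degrees at most $2,2,4$, whose constant terms are $y_j(r),z_j(r),w_j(r)$;
- for each cell, bits $u_h,t_h$ for $h\in[k]$.

**The control strings.** Teacher $i$ chooses a string $\sigma_i$. It contains a declared input $\tilde x_i$, two vectors $\theta_j,\theta'_j\in\mathbb F_2^9$ for each of her rows, and *free bits* $c_{1,0},\dots,c_{k-1,0}$ for each of her cells. From now on $\xi_j$ is read from the declared inputs. In cell $(j,p)$, the remaining bits $c_{h,a}$, with $h\in[k]$ and $a\in\mathbb F_2$, are defined by
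$$\sum_{h=1}^k c_{h,0}=\xi_j+\langle\theta'_j,p\rangle,\qquad c_{h,0}+c_{h,1}=1+\langle\theta_j,p\rangle .\tag{3}$$
They are affine in $\sigma_i$, and every string of the right length is a valid control string. The cell is *regular* if $\langle\theta_j,p\rangle=\langle\theta'_j,p\rangle=0$.

The polynomial $V_j=\xi_jY_jZ_j+W_j$ has degree at most four and satisfies $V_j(0)=v_j(\tilde x,r)$. The purpose of cell $(j,p)$ is to convey $V_j(p)$.

**The output of a cell.** The cell has $4k$ *tests*, indexed by $(h,a,e)\in[k]\times\mathbb F_2\times\mathbb F_2$. A test *passes* if the vector
$$\bigl(c_{h,a},\ \ e+aY_j(p)+u_h,\ \ 1+eZ_j(p)+t_h\bigr)\tag{4}$$
is zero. The cell outputs one $\lambda$-bit word per test. This word is zero if the test passes, and is uniform and independent of everything else otherwise. The cell also outputs the bit
$$g=W_j(p)+\sum_{h=1}^k\bigl(u_hZ_j(p)+t_h\bigr).$$
The aggregate is the list of the outputs of all cells.

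**Decoding.** Let $\hat V_j(p)$ be $g$ plus the number of zero words in the cell, modulo two. For each row, the student looks for a subspace $T$ of dimension seven and a polynomial of degree at most four that agrees with $\hat V_j$ on $T\setminus\{0\}$. She takes its value at zero as $v_j$ and then applies the decoder of Theorem 1. If a step fails, she outputs a default label.

### 4.2 Decoy generation

An honest teacher draws her control string in one of two modes.

1. *Normal mode*, with probability $1-\rho$. She declares $x_i$, sets all $\theta_j,\theta'_j$ to zero and draws the free bits uniformly.
2. *Decoy mode*, with probability $\rho$. She prepares a normal string for a uniformly random input in $\mathbb F_2^b$. She then picks one of her cells $(j,p^*)$ uniformly and takes the first vector $\theta$ with $\langle\theta,p^*\rangle=1$. She sets $\theta_j=\theta$ and $\theta'_j=\xi_j\theta$, and sets the free bits of $(j,p^*)$ to zero.

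### 4.3 Technical details on the homomorphic aggregation

**Quadratic operator.** Append to $\omega$ a uniform $\lambda\times3$ matrix for each test. Teacher $i$ sends $(\sigma_i,\omega_i)$, where $\omega_i$ is uniform, and $\omega$ is defined as $\sum_i\omega_i$. The word of a test is its matrix times the vector (4). This vector is affine in the messages and $g$ is quadratic, so $\deg\Phi\le2$.

If at least one teacher is honest, $\omega$ is uniform and independent of the control strings. The aggregate then has the law described in Section 4.1. A missing message can be replaced by zeros.

**Linear operator.** Teacher 1 draws $\omega$ alone and contributes all the bits $g$. For each test, the owner contributes zero if the first coordinate of (4) vanishes, and a uniform word otherwise. Teacher 1 independently adds zero if the other two coordinates vanish, and a uniform word otherwise. All other contributions are zero.

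When all teachers are honest, the XOR of these messages has *exactly the same law* as the aggregate of the quadratic scheme.

## 5 Differential privacy analysis

Write $H=[n]\setminus C$, and let $\tilde d_i$ be the record declared in $m_i$. The subscript $-i$ refers to all teachers except $i$.

**Theorem 2.** *Let $M$ be any mechanism on finite sets and let $\eta\in(0,1)$. The quadratic scheme has the following properties.*

1. *For every teacher $i$ and all messages $m_{-i}$, there is a channel $S$ such that, for every $d_i$,*
$$\Phi\bigl(\mathsf{Enc}_i(d_i),m_{-i}\bigr)\approx_\eta S\bigl(M(d_i,\tilde d_{-i})\bigr).$$
2. *For every $C\subsetneq[n]$, all messages $m_C$ and all records $d_H$, the label is within TV distance $\eta$ of $M(d_H,\tilde d_C)$.*
3. *For every $C\subsetneq[n]$ and all $m_C$, there is a channel $S$ such that, for all $d_H$, the aggregate is within TV distance $\eta$ of $S(M(d_H,\tilde d_C))$.*

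*Sketch of proof.* In normal mode, the bits $c_{h,0}$ of a cell are XOR shares of $\xi_j$. The cell reveals $V_j(p)$ and exposes each share with probability $1/2$. It thus exposes $\xi_j$ with probability $2^{-k}$.

In the target cell of a decoy, both values of $a$ are allowed at every position $h$. If $Y_j(p^*)=Z_j(p^*)=1$, exactly one test passes per position, which looks like a complete exposure. The probability of this event does not decrease with $k$, so forged exposures dominate the true ones pointwise.

Finally, whatever a teacher sends, the regular cells of a row form, with zero, a subspace of codimension at most two. The other cells reveal nothing about $Y_j(0)$ and $Z_j(0)$, and they cannot mislead the decoder. The proof is in Appendix A.

The first property is the one that controls the privacy loss.

**Corollary 1.** *If $M$ is $(\epsilon,0)$-DP, then for every $C\subsetneq[n]$ and all $m_C$, the aggregate $\mathcal A$ of the quadratic scheme is $(\epsilon+2\eta,0)$-DP as a function of $d_H$. Moreover, for adjacent $d=(d_H,\tilde d_C)$ and $d'=(d'_H,\tilde d_C)$ and every $l>0$,*
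$$\alpha_{\mathcal A}(l;d,d')\le\alpha_M(l;d,d')+(2l+1+e^{l\epsilon})\,\eta .$$
*For $C=\emptyset$, both statements also hold for the linear scheme.*

The loss in $\epsilon$ can be moved into the accuracy. In the *shuffle model*, each teacher sends a multiset of symbols and the student sees their union.

**Theorem 3.** *Let $M$ be an $(\epsilon,0)$-DP mechanism on finite sets, with $\epsilon>0$, and let $\eta\in(0,1)$. Suppose that the teachers are honest and do not collude with the student. There is a linear scheme whose aggregate is $(\epsilon,0)$-DP and whose label is within TV distance $\eta$ of $M(d)$ for every $d$. There is also a one-round multi-message shuffle protocol, with index-dependent encoders, that has these two properties.*

**Degree two is necessary under collusion.** If $\Phi$ is affine, it is a sum of individual contributions, and a coalition of $n-1$ teachers can isolate the remaining one. A scheme that is private against all such coalitions is therefore a local protocol. For fixed $\epsilon$, local protocols count bits with error $\Omega(\sqrt n)$ [19], while a curator has error $O(1)$.

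**Uniform mixing does not suffice.** Mixing laws on a group $G$ with the uniform law, with weight $\rho$, turns a TV error $\delta$ into a likelihood ratio bound $1+\delta|G|/\rho$. This bound is close to one only if $\delta|G|\ll\rho$. A Fourier argument in the spirit of [5] excludes this for small $\rho$, already for equality on three values.

**Proposition 1.** *Let $P,Q$ and $\mu_x,\nu_y$, for $x,y\in\{1,2,3\}$, be laws on a finite abelian group $G$, with $P$ and $Q$ at TV distance at least $1/2$. Suppose that $\mu_x*\nu_y$ is within TV distance $\delta$ of $P$ when $x=y$, and of $Q$ otherwise. Then $\delta|G|\ge1/24$.*

## 6 Application to the noisy argmax

Let each record be a subset of $[K]$, and let $n_a$ be the number of records containing class $a$. Report noisy max outputs $\operatorname{argmax}_a(n_a+L_a)$, where the $L_a$ are independent Laplace variables of scale $1/\gamma$. It is $(2\gamma,0)$-DP [1, 20].

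**Proposition 2.** *For report noisy max with a fixed rational $\gamma>0$, both schemes of Section 4 can be built and run in time polynomial in $n$, $K$ and $\log(1/\eta)$.*

Table 1 gives the resulting guarantees. By Corollary 1, the data-dependent moment bounds of PATE also carry over, with an additive error $(2l+1+e^{2\gamma l})\eta$ per query.

*Table 1. Pure privacy cost of one query.*

| Scheme | Server's computation | Student alone | Student with colluding teachers |
|---|---|---|---|
| SPEED [1] | Bootstrapped comparisons | $2\gamma$ | Bound depending on $\tau$ |
| Linear | XOR | $2\gamma+2\eta$ | No guarantee |
| Quadratic | Degree two | $2\gamma+2\eta$ | $2\gamma+2\eta$ |

## 7 Conclusion and open questions for further works

On finite sets and up to arbitrarily small errors, the least degree that reproduces every pure DP curator is one without collusion and two under arbitrary collusion.

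Our constants are large and we report no implementation. A practical version for the argmax would probably have to avoid Theorem 1. It would also be useful to construct decoys over large prime fields, and to determine which pure guarantees a linear operator can offer against a small coalition.

# Appendices

## A Analysis of the quadratic scheme

### A.1 One cell

Fix the control strings and a cell $(j,p)$, and condition on $y=Y_j(p)$, $z=Z_j(p)$ and $w=W_j(p)$. Put $t'_h=u_hz+t_h$. The bits $u_h,t'_h$ are independent and uniform. Test $(h,a,e)$ passes exactly when
$$c_{h,a}=0,\qquad e=ay+u_h,\qquad ayz+t'_h=1,\tag{5}$$
and $g=w+\sum_ht'_h$. The *trace* of the cell is the set of passing tests together with $g$. The output is obtained from the trace by a fixed channel.

**Lemma 1.** *In a regular cell, put $a_h=c_{h,0}$. There are bits $F_h,e_h$, independent and uniform under the above conditioning, such that the passing tests are the $(h,a_h,e_h)$ with $F_h=1$, and*
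$$g=V_j(p)+\sum_hF_h .$$

*Proof.* By (3), $c_{h,a}=0$ exactly when $a=a_h$, and $\sum_ha_h=\xi_j$. Take $e_h=a_hy+u_h$ and $F_h=a_hyz+t'_h$. Then (5) gives the passing tests, and $g+\sum_hF_h=w+\xi_jyz=V_j(p)$. ∎

A regular cell is *full* if $F_h=1$ for all $h$.

**Lemma 2.** *Fix $\xi_j$ and $w$, and let $y=z=1$. Consider the following laws of the output:*

- *$R$, for a regular cell with uniform free bits;*
- *$D_0$, when all the $c_{h,a}$ are zero;*
- *$D_1$, when $c_{h,0}=c_{h,1}$ for all $h$ and $(c_{h,0})_h$ is uniform among vectors of even weight.*

*Let $R^{\rm full}$ be the part of $R$, of mass $2^{-k}$, that comes from the event that the cell is full. Then*
$$R^{\rm full}\le2^{1-k}D_0\qquad\text{and}\qquad R\le2^{2\lambda}D_1 .$$

*Proof.* In all three cases at most one test passes per position. A trace is thus given by a set $I\subseteq[k]$, pairs $(a_h,e_h)_{h\in I}$ and the bit $g$.

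By Lemma 1, a trace can occur under $R$ only if $g=w+\xi_j+|I|$. If $I\ne[k]$, such a trace has probability $2^{-k}4^{-|I|}$, because any proper subset of the shares is uniform. If $I=[k]$, it must also satisfy $\sum_ha_h=\xi_j$, and it then has probability $2^{1-k}4^{-k}$.

Now consider a position with $c_{h,0}=c_{h,1}=0$. By (5), exactly one test passes there, with $a_h=1+t'_h$ and $e_h=a_h+u_h$. This pair is uniform. Under $D_0$ we therefore have $I=[k]$, uniform pairs, and $g=w+k+\sum_ha_h$. Every full trace that is possible under $R$ has probability $4^{-k}$ under $D_0$. This proves the first inequality.

Under $D_1$, the set $I$ is uniform among sets of even size, since $k$ is even. If $I\ne[k]$, some $t'_h$ affects only $g$, so $g$ is uniform. Each trace with $|I|$ even and $I\neq[k]$ thus has probability $2^{-k}4^{-|I|}$. Each full trace that is possible under $R$ has probability $2^{1-k}4^{-k}$. Hence the part of $R$ coming from even $|I|$ is at most $D_1$.

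Map a trace with odd $|I|$ to the trace obtained by deleting its last passing test and keeping $g$. The probability of the original under $R$ is at most a quarter of that of its image under $D_1$. Each image has at most $4k$ preimages. A failed test outputs zero with probability $2^{-\lambda}$, so the output law of the original is at most $2^\lambda$ times that of its image. The part of $R$ coming from odd $|I|$ is therefore at most $k2^\lambda D_1$. We conclude with $1+k2^\lambda\le2^{2\lambda}$, which holds because $k<2^\lambda$. ∎

### A.2 Arbitrary control strings

**Lemma 3.** *For any control strings, the label is $f(\tilde x)$ except with probability at most $4kN2^{-\lambda}$.*

*Proof.* Except with this probability, no failed test outputs zero. Lemma 1 then gives $\hat V_j=V_j$ on the regular cells. These are the nonzero points of a subspace $T_0$ of dimension at least seven, so the decoder's search succeeds.

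Let $T$ and $V'$ be the subspace and the polynomial that it finds. Then $\dim(T\cap T_0)\ge5$. A polynomial of degree at most four sums to zero over any subspace of dimension at least five. Since $V'+V_j$ vanishes at all nonzero points of $T\cap T_0$, it also vanishes at zero. The decoder thus recovers $v(\tilde x,r)$, and hence $f(\tilde x)$. ∎

**Lemma 4.** *Fix $C\subsetneq[n]$ and $m_C$. Suppose that the teachers in $H$ use normal mode with inputs $x_H$, and let $E$ be the event that one of their cells is full. Then $\mathbb P[E]\le N2^{-k}$, and $\mathbb P[E]$ does not depend on $x_H$. Moreover, there is a channel $S_0$, not depending on $x_H$, such that the aggregate conditioned on the complement of $E$ has law $S_0(f(x_H,\tilde x_C))$.*

*Proof.* By Lemma 1, the bits $F_h,e_h$ of all regular cells are uniform and jointly independent of $r$, of the polynomials and of the control strings. This gives the claims on $\mathbb P[E]$.

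Condition on $r$. Because of the mask $W_j$, the polynomial $V_j$ is independent of $(Y_j,Z_j)$. It is uniform among polynomials of degree at most four with constant term $v_j$.

The polynomial $(1+\langle\theta_j,p\rangle)(1+\langle\theta'_j,p\rangle)$ has degree at most two, equals one at zero and vanishes on the irregular cells. Adding it to $Y_j$ flips the constant term and preserves the values on these cells. The same applies to $Z_j$. The restriction of $(Y_j,Z_j)$ to the irregular cells therefore has a law that does not depend on $r$.

We now describe $S_0$. Given the value of $f$, it samples $v$ by Theorem 1, then each $V_j$, then these restrictions. It generates the cells as follows.

- An irregular cell has its owner in $C$, so $\xi_j$ and the $c_{h,a}$ are known. The channel computes $W_j(p)=V_j(p)+\xi_jY_j(p)Z_j(p)$ and runs the cell with fresh bits $u_h,t_h$.
- A regular cell owned by $C$ is generated from $V_j(p)$ and the known $a_h$, using Lemma 1.
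- For an honest cell, the channel draws $(F_h)_h$ uniformly among vectors other than the all-one vector. It draws uniform pairs $(a_h,e_h)$ where $F_h=1$ and sets $g=V_j(p)+\sum_hF_h$. This is the correct law, because only a proper subset of the shares appears.

Finally, it converts traces into outputs. ∎

### A.3 Decoys dominate the exposures

Fix a teacher $i$ and messages $m_{-i}$. We use the following laws of the aggregate:

- $G_x$, when $i$ uses normal mode with input $x$;
- $G_x^{j,p^*}$, the part of $G_x$ coming from the event that her cell $(j,p^*)$ is full;
- $B$, when $i$ uses decoy mode;
- $B_x^{j,p^*}$, when she uses decoy mode with declared input $x$ and target $(j,p^*)$.

The law $B$ does not depend on her true input.

**Lemma 5.** *For every $x\in\mathbb F_2^b$, summing over the cells of teacher $i$,*
$$\sum_{(j,p^*)}G_x^{j,p^*}\le\beta B,\qquad\text{where }\beta=N\,2^{\,b+91+510\lambda-k}.$$

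*Proof.* We compare $G_x^{j,p^*}$ and $B_x^{j,p^*}$ conditionally on $r$. The rows are then independent, and those other than $j$ have the same law in both experiments. It suffices to compare row $j$.

Let $\theta$ be the vector used by the decoy, and define
$$Y^*(p)=y_j(r)+(1+y_j(r))\langle\theta,p\rangle,\qquad Z^*(p)=z_j(r)+(1+z_j(r))\langle\theta,p\rangle .$$
These polynomials have the required constant terms, and they equal one wherever $\langle\theta,p\rangle=1$.

In normal mode, Lemma 1 shows that the law of the traces of the row depends on the polynomials only through $V_j$. As $V_j$ is independent of $(Y_j,Z_j)$, conditioning on $(Y_j,Z_j)=(Y^*,Z^*)$ does not change this law. In decoy mode, we keep only the contribution of the same event. Its probability is $2^{-90}$, since each polynomial has $9+36$ free coefficients.

Condition also on $W_j$. The cells of the row are now independent in both experiments.

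- If $\langle\theta,p\rangle=0$, the cell is regular with uniform free bits in both experiments.
- If $\langle\theta,p\rangle=1$, then in decoy mode (3) gives $c_{h,0}=c_{h,1}$ and $\sum_hc_{h,0}=\xi_j+\xi_j=0$. The target cell thus has law $D_0$, and the other 255 such cells have law $D_1$.

Multiplying the inequalities of Lemma 2 and averaging over $W_j$ and $r$, we get
$$G_x^{j,p^*}\le2^{90}\cdot2^{1-k}\cdot2^{510\lambda}\,B_x^{j,p^*}.$$
The law $B$ is the uniform average of at most $2^bN$ laws of the form $B_{x'}^{j,p^*}$. Summing over the cells gives the result. ∎

### A.4 Proof of Theorem 2

The choice (2) gives $\lambda\ge2$ and
$$n\rho\le\frac\eta{16},\qquad 4kN2^{-\lambda}\le\frac\eta4,\qquad N2^{-k}\le\frac\eta{16},\qquad \frac\beta\rho\le N2^{91-89\lambda}\le N2^{-\lambda}\le\frac\eta{16}.$$

*First property.* Apply Lemma 4 with $H=\{i\}$. Write $\pi=\mathbb P[E]$ and $o=f(x,\tilde x_{-i})$. Then
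$$G_x=(1-\pi)S_0(o)+G'_x,$$
where $G'_x$ is a nonnegative measure of mass $\pi$. A union bound and Lemma 5 give $G'_x\le\beta B$, and so $\pi\le\beta$. Define the channel
$$S(o)=(1-\rho)(1-\pi)S_0(o)+\bigl(\rho+(1-\rho)\pi\bigr)B .$$
The true law of the aggregate is $(1-\rho)G_x+\rho B$. Both this law and $S(o)$ lie between
$$(1-\rho)(1-\pi)S_0(o)+\rho B\qquad\text{and}\qquad(1-\rho)(1-\pi)S_0(o)+(\rho+\beta)B .$$
They are therefore within a factor $1+\beta/\rho\le e^{\eta/2}$ of each other.

Now average over the coin share contained in $x$. The value $o$ then has law $M_0(d_i,\tilde d_{-i})\approx_{\eta/2}M(d_i,\tilde d_{-i})$, which proves the property.

*Second property.* All honest teachers use normal mode except with probability $n\rho$. Since at least one coin share is uniform, $f(x_H,\tilde x_C)$ has law $M_0(d_H,\tilde d_C)$. By Lemma 3, the TV error is at most $n\rho+4kN2^{-\lambda}+\eta/2\le\eta$.

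*Third property.* Take the channel $S_0$ of Lemma 4. In the same way, the TV error is at most $n\rho+N2^{-k}+\eta/2\le\eta$. ∎

### A.5 Proof of Corollary 1

Let the databases differ at $i\in H$. The messages $m_{-i}$ have the same law in both cases, so we condition on them. Put $\tilde d=(d_i,\tilde d_{-i})$ and $\tilde d'=(d'_i,\tilde d_{-i})$. By Theorem 2, the two conditional laws $P,P'$ of the aggregate satisfy
$$P\approx_\eta S(M(\tilde d))\approx_\epsilon S(M(\tilde d'))\approx_\eta P' .$$
Averaging over $m_{-i}$ gives the pure guarantee. The same relations give
$$\sum_o\frac{P(o)^{l+1}}{P'(o)^l}\le e^{(2l+1)\eta}\,e^{\alpha_M(l;\tilde d,\tilde d')}.$$
Except with probability $n\rho\le\eta$, the other honest teachers declare their true records, in which case $(\tilde d,\tilde d')=(d,d')$. By joint convexity,
$$e^{\alpha_{\mathcal A}(l;d,d')}\le e^{(2l+1)\eta}\bigl(e^{\alpha_M(l;d,d')}+\eta e^{l\epsilon}\bigr).$$
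We take logarithms and use $\alpha_M\ge0$. For $C=\emptyset$, the linear scheme has the same aggregate law by Section 4.3. ∎

## B Sums and shuffling

### B.1 Simulating a sum by a shuffler

**Lemma 6.** *For all $n,L\ge1$ and $\eta\in(0,1)$, there are a randomised encoding of $\mathbb F_2^L$ by multisets of at most $\mathrm{poly}(n,L,1/\eta)$ symbols of $[L]$, and a channel $S$, with the following properties. For all $m_1,\dots,m_n\in\mathbb F_2^L$, the union of their independent encodings has law $\approx_\eta S(\sum_im_i)$. The parities of its multiplicities equal $\sum_im_i$ with probability at least $1-\eta$.*

*Proof.* Let $\nu=\eta/(nL)$ and $q=\lceil2/\nu^3\rceil$, and let $J$ be the least even integer with $J\ge2q/\nu$. On $\{0,\dots,J-1\}$, define
$$\varphi(t)=\min\Bigl(1,\frac tq,\frac{J-1-t}q\Bigr),\qquad A(t)=\frac1J,\qquad D(t)=(1-\nu)\frac{(-1)^t\varphi(t)}J .$$
The symmetry $t\mapsto J-1-t$ shows that $D$ sums to zero. Hence $A_c=A+(-1)^cD$ is a law for $c\in\mathbb F_2$, and $A_c\ge\nu A$.

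For each coordinate, a teacher whose bit is $c$ draws $t$ from $A_c$ and sends $t$ copies of the index of that coordinate. The parity of $t$ differs from $c$ with probability $\frac12(1-(1-\nu)\bar\varphi)$, where $\bar\varphi\ge1-2q/J$ is the mean of $\varphi$. This is at most $\nu$, and a union bound gives the second claim.

At any point of the support of $A*A$, there is an interval $I$ containing $0$ or $J-1$ such that
$$A*A=\frac{|I|}{J^2},\qquad A*D=\frac{1-\nu}{J^2}\sum_{t\in I}(-1)^t\varphi(t).$$
The function $\varphi$ is $1/q$-Lipschitz and vanishes at $0$ and $J-1$. Pair consecutive terms, leaving out such an endpoint if $|I|$ is odd. This gives $|A*D|\le(A*A)/(2q)$, and therefore
$$|A_c*A_{c'}-A_{c+1}*A_{c'+1}|\le4|A*D|\le\nu^3\,A*A .$$
Both convolutions on the left are at least $\nu^2A*A$, so they are within a factor $1+\nu$ of each other.

Flipping the same coordinate for two teachers thus changes the law of the union by a factor of at most $e^\nu$. At most $nL$ such flips turn $(m_1,\dots,m_n)$ into $(\sum_im_i,0,\dots,0)$. We define $S$ as the law of the union for the latter messages. ∎

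### B.2 Proof of Theorem 3

Let $M'$ output a uniform element of $\mathcal Y$ with probability $\eta/3$, and run $M$ otherwise. If $P$ and $P'$ are the probabilities of one output of $M'$ on adjacent databases, then
$$P\le e^\epsilon P'-\frac{(e^\epsilon-1)\eta}{3|\mathcal Y|}\le e^{\epsilon-\Delta}P',\qquad\text{where }\Delta=\frac{(1-e^{-\epsilon})\eta}{3|\mathcal Y|}.$$
The second inequality uses $P'\le1$. Thus $M'$ is $(\epsilon-\Delta,0)$-DP.

Build the linear scheme for $M'$ with parameter $\Delta/4$. By Corollary 1, its aggregate is $(\epsilon-\Delta/2,0)$-DP. By Theorem 2 and Section 4.3, its label is within TV distance $\eta/3+\Delta/4$ of $M(d)$.

For the shuffle protocol, encode these messages by Lemma 6 with parameter $\Delta/4$. This adds $\Delta/2$ to the privacy cost and $\Delta/4$ to the error. The totals are at most $\epsilon$ and $\eta$. ∎

### B.3 Proof of Proposition 1

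Fix a character of $G$, and let $\phi_{xy}$, $\hat P$ and $\hat Q$ be the corresponding Fourier coefficients of $\mu_x*\nu_y$, $P$ and $Q$. They have modulus at most one. Each $\phi_{xy}$ is within $2\delta$ of $\hat P$ if $x=y$, and of $\hat Q$ otherwise.

Since $\phi_{xy}=\hat\mu_x\hat\nu_y$, we have $\phi_{11}\phi_{22}=\phi_{12}\phi_{21}$ and $\phi_{11}\phi_{23}=\phi_{13}\phi_{21}$. Hence $|\hat P^2-\hat Q^2|\le8\delta$ and $|\hat P\hat Q-\hat Q^2|\le8\delta$, so that
$$|\hat P-\hat Q|^2=\bigl|(\hat P^2-\hat Q^2)-2(\hat P\hat Q-\hat Q^2)\bigr|\le24\delta .$$
The Cauchy–Schwarz inequality and Parseval's identity give $1\le\|P-Q\|_1^2\le|G|\,\|P-Q\|_2^2\le24\delta|G|$. ∎

## C Proof of Proposition 2

By (2), $\lambda=O(\log(nsb/\eta))$ and the aggregate has $O(s(b+\lambda)\lambda)$ bits. Decoding a row from its $511$ values takes constant time. By Theorem 1, it therefore suffices to compute a suitable $M_0$ by formulas of polynomial size.

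Class $a$ wins whenever $L_a>n+\max_{a'\ne a}L_{a'}$. Shifting $L_a$ by $n$ shows that this has probability at least $e^{-\gamma n}/K$. An approximation within TV distance $\eta e^{-\gamma n}/(4K)$ thus changes every probability by a factor in $[1-\eta/4,1+\eta/4]$, which gives $M_0(d)\approx_{\eta/2}M(d)$.

Write each $L_a$ as a difference of two independent exponential variables. The exponential density factorises over binary digits, so these digits are independent. The digit of weight $2^m$ equals one with probability $1/(1+e^{\gamma2^m})$. Keep the digits with $|m|\le q$, and sample each of them by comparing $q$ fair coins with a constant.

Under the natural coupling, the label can change only if a kept digit is sampled incorrectly, an exponential variable exceeds $2^q$, or two noisy counts are within $2^{2-q}$ of each other. The total probability of these events is $O_\gamma(K^2q2^{-q})$. Hence $q=O_\gamma(n+\log(K/\eta))$ suffices.

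The resulting function $f$ consists of a constant number of layers of parities, iterated additions, comparisons, conjunctions and disjunctions. It has logarithmic depth, and therefore formulas of size polynomial in $n$, $K$ and $q$. ∎
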